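\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem*{xmpl}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\N}{\mathcal N}
\newcommand{\Rich}{\mathcal R}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\E}{\mathbf E}
\newcommand{\jm}{j_{\max}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\cost}{\operatorname{cost}}

\title[Nystr\"om subsampling for unknown low smoothness]{Nystr\"om subsampling for regression functions of unknown low smoothness: optimal rates at optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Nystr\"om subsampling when the regression function obeys a general source condition and may lie outside the reproducing kernel Hilbert space. One a priori regularization parameter is known to serve all such conditions, but its rate is not optimal, and subquadratic cost is guaranteed only under an extra condition on the kernel. We construct a multilevel Nystr\"om method that is given neither the smoothness, nor the effective dimension, nor the exact noise level. For smoothness $r\le1/2$ and capacity exponent $s$ with $2r+s>1$, it attains the minimax rate $n^{-r/(2r+s)}$ in $n^{1+s/(2r+s)}$ operations, up to logarithms and including the parameter choice. This cost is always subquadratic. A matching lower bound shows that subsampling methods based on kernel evaluations cannot be faster, even if they know $r$ and $s$.
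\end{abstract}

\maketitle

\section{Introduction}

In least squares learning one observes $n$ independent samples $z=\{(x_i,y_i)\}_{i=1}^n$ from an unknown distribution $\rho$ on $X\times\mathbb R$, where $X\subset\mathbb R^d$. The aim is to recover the regression function $f_\rho(x)=\E[y\mid x]$ in the norm $\|\cdot\|_\rho$ of $L_2(X,\rho_X)$, with $\rho_X$ the law of the inputs. Kernel ridge regression (KRR) looks for an approximation in the reproducing kernel Hilbert space $\HK$ of a Mercer kernel $K$. It needs all $n^2$ entries of the Gram matrix. Nystr\"om subsampling \cite{WS,RCR} avoids this by using the kernel sections $K_x=K(\cdot,x)$ at a few inputs only.

Our subject is the misspecified case, in which $f_\rho$ need not belong to $\HK$. Let the index function $\varphi$ describe the smoothness of $f_\rho$, and let $\N$ be the effective dimension; both notions are recalled below. For operator concave $\varphi$, Bernstein noise and a sufficiently large uniform subsample, the main theorem of Lu, Math\'e and Pereverzyev Jr.\ \cite{LMP} bounds the error, with confidence $1-\delta$, by
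\begin{equation}\label{old}
c\,\varphi(\lambda)\Bigl(1+\sqrt{\frac{\N(\lambda)}{\lambda n}}\Bigr)\log\frac1\delta .
\end{equation}
Up to a constant this is smallest at the solution $\lambda_0$ of $\N(\lambda)=\lambda n$, so $\varphi$ need not be known. For $\varphi(t)=t^r$ and $\N(\lambda)\asymp\lambda^{-s}$ the resulting rate is $n^{-r/(1+s)}$. The cost is shown to be subquadratic if the kernel sections obey a source condition with an exponent $\gamma$ such that $2\gamma+s>1$.

Other work has dealt separately with the rate, the cost and the parameter choice. For $2r+s>1$, Lin and Cevher \cite{LC} obtain the minimax rate $n^{-r/(2r+s)}$ for Nystr\"om methods, see also \cite{LLW}. They take $\lambda=n^{-1/(2r+s)}$, which depends on $r$. The solver FALKON \cite{FALKON} with the sampling scheme BLESS \cite{BLESS} needs about $n\N(\lambda)+\N(\lambda)^2/\lambda$ operations; see \cite{GD} for a further speed-up of the linear algebra. At the above $\lambda$ the second term dominates for $r<1/2$, and it is superquadratic for $r<1/4$.

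Unknown smoothness can be handled by hold-out or balancing rules \cite{CY,LMP2,WCW}. These compute estimators down to the smallest admissible $\lambda$, so one always pays for the roughest case. Sequential discrepancy rules \cite{BHR,CW} avoid this, but they use the noise level and adapt over a restricted range. A discrepancy rule for random features is given in \cite{NM}. We know of no earlier method that attains the optimal rates for unknown low smoothness at the least cost possible for known smoothness.

We give such a method. Section~2 describes the subsampling and the assumptions. Section~3 contains an error bound that sharpens \eqref{old}, the parameter choice, which is our main result, and the lower bounds. The proofs are in Section~4.

The main observation is that detecting a remaining error is much cheaper than removing it. Fitting in dimension $D$ costs about $nD$. Once the subsample is available, the corresponding test needs only about $n\sqrt D$ further kernel evaluations. Levels whose subsample is too expensive can be tested from a coarser level. For low smoothness, the work needed for all these tests is dominated by that of the final fit.

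\section{KRR with Nystr\"om subsampling}

Let $J_K\colon\HK\to L_2(X,\rho_X)$ be the inclusion, and put
\[
T=J_K^*J_K=\E\,K_x\otimes K_x,\qquad \N(\lambda)=\tr\bigl(T(T+\lambda)^{-1}\bigr).
\]
Norms and inner products without subscript refer to $\HK$, or to operators, and $|\cdot|$ is the Euclidean norm. For self-adjoint $M,P$ we let
\[
\Rich_p(M,P)=\sum_{i=0}^{p-1}(I-PM)^iP .
\]
Thus $\Rich_p(M,P)b$ results from $p$ Richardson steps $u\mapsto u+P(b-Mu)$ started at $0$. Each kernel evaluation, elementary operation on real numbers, or random draw has unit cost.

\subsection{Multilevel Nystr\"om subsampling}

Fix $\delta\in(0,1/2]$ and an arbitrarily small $s_0\in(0,1]$. Set
\[
q=\lceil18^{2/s_0}\rceil,\qquad \Lambda=\lceil\log(n/\delta)\rceil,\qquad \ell=\lceil8\log(4/\delta)\rceil,\qquad\mu_j=q^{-j},
\]
and let $\jm$ be the largest integer with $\Lambda^4q^{\jm}\le n/3$. We split $z$ into three parts of size $\lfloor n/3\rfloor$. They are used for subsampling, fitting and parameter choice, respectively.

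\emph{Subsampling.} To a family $S$ of points $x_a$ with weights $\omega_a>0$ we attach the operator $T_S=\sum_a\omega_aK_{x_a}\otimes K_{x_a}$. We assign such a family to each node of the complete $q$-ary tree of height $\jm$. The family at the leftmost node of height $j$ is called $S_j$, and we put
\[
T_j=T_{S_j},\qquad A_0=I/2,\qquad A_j=\Rich_{18q}(T_j+\mu_j,\,A_{j-1}/3).
\]
Every leaf receives $\Lambda^4$ inputs of its own from the first part of $z$, with weights $\Lambda^{-4}$. A node of height $i\ge1$ is processed as follows.
\begin{enumerate}
\item Merge the families of its children and divide all weights by $q$.
\item Let $\mathbb H_{ab}=3q\sqrt{\omega_a\omega_b}\,\langle K_{x_a},A_{i-1}K_{x_b}\rangle$. Without forming this matrix, compute the mean of $\xi_a(\mathbb H\xi)_a$ over $\Lambda^{12}$ independent uniform sign vectors $\xi$. Call its absolute value $\eta_a$.
\item Independently keep each $x_a$ with probability $p_a=\min\{1,\Lambda^4\eta_a+\Lambda^{-1}\}$, and give it the weight $\omega_a/p_a$.
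\end{enumerate}
At the leftmost node of height $i$ we record $\hat\N_i=1+\sum_a\eta_a$, and we set $\hat\N_0=1$. To obtain $S_j$, only the leftmost subtree of height $j$ has to be processed.

\emph{Fitting.} Let $Z_jf=(\sqrt{\omega_a}f(x_a))_{a\in S_j}$, so that $T_j=Z_j^*Z_j$, and let
\[
R_j=\mu_j^{-1}\bigl(I-Z_j\Rich_{\Lambda^2}(T_j+\mu_j,A_j/3)Z_j^*\bigr).
\]
Divide the second part of $z$ into $\ell$ groups of size $\lfloor n/(3\ell)\rfloor$. For a group $w$, let $T_w$ and $b_w$ be the means of $K_{x_i}\otimes K_{x_i}$ and of $y_iK_{x_i}$ over $w$. Put
\[
\mathbb M_{j,w}=Z_j(T_w+\mu_j)Z_j^*+\mu_j^2I,\qquad
f_{j,w}=Z_j^*\,\Rich_{\Lambda^2}(\mathbb M_{j,w},R_j^2/7)\,Z_jb_w .
\]
This approximately solves Nystr\"om KRR with subsample $S_j$, parameter $\mu_j$, and a small extra penalty on the coefficients. Around each $f_{j,w}$, take the smallest ball in the norm $\|(T_j+\mu_j)^{1/2}\cdot\|$ that contains more than half of the $\ell$ functions. Our estimator $f_j$ is a center with the least radius.

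\begin{remark}
Merge trees for leverage score sampling come from \cite{CLV}, and the passage from large to small parameters from \cite{BLESS}. Step (2) is the diagonal estimator of \cite{BKS}. The $A_j$ form a recursive preconditioning chain, cf.\ \cite{DS}, and $R_j^2$ is a variant of the preconditioner in \cite{FALKON}. The majority selection goes back to Nemirovsky and Yudin, see \cite{HS}.
\end{remark}

\subsection{Assumptions}

The following assumptions are in force throughout. The bounds equal to $1$ amount to a scaling of the kernel and of the outputs.

\begin{ass}[kernel]\label{a1}
The kernel is continuous, symmetric and positive semidefinite, and $K(x,x)\le1$. For some $s\in[s_0,1]$ and $c_\N\ge1$ we have $\N(\lambda)\le c_\N\lambda^{-s}$, $0<\lambda\le1$.
\end{ass}

The last condition always holds with $s=c_\N=1$, so it excludes no kernel.

\begin{ass}[noise]\label{a2}
We have $\|f_\rho\|_\rho\le1$ and $\E[(y-f_\rho(x))^2\mid x]\le1$ almost surely.
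\end{ass}

\begin{ass}[source condition]\label{a3}
We have $f_\rho=\varphi(J_KJ_K^*)v$ with $\|v\|_\rho\le1$. Here $\varphi$ is continuous and strictly increasing on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)\ge1$, and $\sqrt t/\varphi(t)$ is nondecreasing.
\end{ass}

The condition $\varphi(1)\ge1$ can be met by enlarging $\varphi$, and it gives $\varphi(t)\ge\sqrt t$. We need no operator concavity, no higher noise moments and no source condition on the kernel. The function $f_\rho$ may be unbounded, and the noise variance may depend on $x$ in an unknown way. The method uses none of $\varphi$, $s$ and $c_\N$.

\section{Main results}

Generic constants $c$ depend only on $s_0$, and generic constants $C$ only on $s_0$ and $c_\N$. The symbol $\tO$ hides a factor $C$ and a fixed power of $\Lambda$. In the upper bounds we suppose that
\begin{equation}\label{size}
n\ge n_1(s_0,c_\N),\qquad\Lambda^4\le n^{s/(1+s)},
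\end{equation}
where $n_1$ is sufficiently large.

\subsection{Error bound in the misspecified case}

\begin{theorem}\label{t1}
Let $0\le j\le\jm$ and $\lambda=\mu_j$. With probability at least $1-\delta$, the subsample $S_j$ has at most $c\Lambda^4(1+\N(\lambda))$ points, and
\[
\|J_Kf_j-f_\rho\|_\rho\le c\Bigl(\varphi(\lambda)+\sqrt{\frac{\N(\lambda)\log(1/\delta)}n}\Bigr),\qquad\cost(f_j)=\tO(n\lambda^{-s}).
\]
\end{theorem}

The sample error is smaller than that in \eqref{old} by at least the factor $\varphi(\lambda)/\sqrt\lambda$. Error bounds of this shape are known for power type $\varphi$ and Bernstein outputs \cite{LC}. Besides the weaker assumptions, the point here is the cost. It includes the subsampling and has no term like $\N(\lambda)^2/\lambda$ or $\N(\lambda)^3$.

\subsection{Parameter choice}

Let $\bar\lambda$ solve $\varphi^2(\lambda)=\lambda^{-s}/n$. With $\varphi$ and $s$ known, Theorem~\ref{t1} would suggest the parameter
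\[
\lambda_\varphi=\max\{\bar\lambda,\ \Lambda^4/n\}.
\]
We now match both the error and the cost of this choice. Let $s_l$ be the least $\sigma\ge0$ such that $\hat\N_i\le\Lambda\mu_i^{-\sigma}$ for all $i\le l$, and put
\[
D_l=\Lambda^2+\mu_l^{-s_l}+\max_{i\le l}\hat\N_i,\qquad\tau_l=\frac{n^{s_l-2}}{\mu_l},\qquad B_l=Z_l^*R_l^2Z_l .
\]
Divide the third part of $z$ into $16\Lambda+1$ pairs of blocks of equal size, discarding any remainder.

A \emph{test} $(B,l,\tau)$ of $f_j$ is specified by an operator, a level and a tolerance. Put
\[
\vartheta=\frac{n\tau}{\Lambda\sqrt{D_l}},\qquad u_i=y_i-f_j(x_i),\qquad\pi_i=\min\{1,u_i^2/\vartheta\}.
\]
Independently let $\tilde u_i=u_i/\pi_i$ with probability $\pi_i$, and $\tilde u_i=0$ otherwise. For each pair of blocks compute $\langle b,Bb'\rangle$, where $b$ and $b'$ are the two block means of $\tilde u_iK_{x_i}$. Let $W$ be the median of these numbers. The test is \emph{passed} if $W\le c_*\ell\tau$, where $c_*=c_*(s_0)$ is a constant fixed in the proof. Regularized quadratic statistics of this kind, without the thinning of residuals, are familiar from goodness-of-fit testing \cite{BLY}.

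\emph{Stopping rule.} For $j=0,1,\dots$ do the following.
\begin{enumerate}
\item Compute $f_j$. If $j=\jm$, stop.
\item Extend the tree until the first level $k\in[j,\jm)$ is found with
\begin{equation}\label{adm}
\tau_k\ge\max\{D_j/n,\ D_k^{-1/2}\}.
\end{equation}
If there is none, let $k=\jm$.
\item Run the tests $(B_l,l,D_l/n)$ for $j\le l\le k$. If $k<\jm$, also run the test $(A_k,k,\tau_k)$. Stop if all tests are passed.
\end{enumerate}
Let $\hat f$ be the last estimator computed.

\begin{theorem}\label{t2}
With probability at least $1-\delta$ we have
\[
\|J_K\hat f-f_\rho\|_\rho\le C\varphi(\lambda_\varphi)\sqrt{\log\frac1\delta},\qquad\cost(\hat f)=\tO\bigl(n\lambda_\varphi^{-s}\bigr),
\]
and $\hat f$ is a combination of $\tO(\lambda_\varphi^{-s})$ kernel sections. The cost covers the subsampling, all fits and all tests.
\end{theorem}

Inserting a power function gives the following.

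\begin{cor}\label{c1}
Let $\varphi(t)=t^r$ with $0<r\le1/2$, and fix $\delta$. With probability at least $1-\delta$, the error and the cost of $\hat f$ are
\[
\begin{array}{lll}
\mathcal O\bigl(n^{-r/(2r+s)}\bigr)&\text{and}\quad\tO\bigl(n^{1+s/(2r+s)}\bigr)&\text{if }2r+s>1,\\[3pt]
\mathcal O\bigl((n^{-1}\log^4n)^{r}\bigr)&\text{and}\quad\tO\bigl(n^{1+s}\bigr)&\text{if }2r+s\le1.
\end{array}
\]
In both cases the cost is subquadratic.
\end{cor}

\subsection{Full data}

Let $\mathcal P(r,s)$ be the class of pairs $(K,\rho)$ that obey Assumptions~\ref{a1}--\ref{a3} with $\varphi(t)=t^r$ and $c_\N=1$. The rate exponents of Corollary~\ref{c1} cannot be improved on this class, even with unlimited computation. This is a standard kind of statement, cf.\ \cite{ZLL}, which we include for completeness.

\begin{proposition}\label{p1}
For large $n$ and every estimator, there is a problem in $\mathcal P(r,s)$ on which the error is at least $\frac1{10}n^{-r/\max\{1,2r+s\}}$ with probability at least $3/8$.
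\end{proposition}

\begin{xmpl}
Let $r=1/4$ and $s=1$, so that nothing is assumed on the capacity. Then \eqref{old} gives the rate $n^{-1/8}$, whereas the optimal rate is $n^{-1/6}$. At the optimal parameter the cost bound of \cite{BLESS} is $n^2$. Corollary~\ref{c1} gives the rate $n^{-1/6}$ at cost $\tO(n^{5/3})$, without knowledge of $r$.
\end{xmpl}

\subsection{Efficiency of subsampling}

By a \emph{kernel method} we mean a randomized algorithm that sees all outputs $y_i$, accesses the inputs through adaptively chosen entries $K(x_i,x_j)$, and returns a function $\sum_i\alpha_iK_{x_i}$. It may know $K$, $\rho_X$, $r$ and $s$.

\begin{theorem}\label{t3}
For $0<r\le1/2$, $0<s\le1$ and $L>0$ there is $c_0>0$ with the following property. For large $n$ and every kernel method, there is a problem in $\mathcal P(r,s)$ on which the following statements hold simultaneously with probability at most $1/2$:
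\begin{enumerate}
\item the error is at most $Ln^{-r/(2r+s)}$;
\item at most $c_0n$ coefficients $\alpha_i$ are nonzero;
\item at most $c_0n^{1+s/(2r+s)}$ kernel entries are evaluated.
\end{enumerate}
\end{theorem}

Condition (2) only says that the method does subsample. Among such methods the cost in Corollary~\ref{c1} is therefore optimal up to logarithms when $2r+s>1$, and knowing the smoothness does not help.

If $2r+s\le1$, then $\mathcal P(r,s)$ contains $\mathcal P(r',s)$ for all $r'\in((1-s)/2,1/2]$. Letting $r'\downarrow(1-s)/2$, we see that the cost exponent $1+s$ cannot be lowered by a subsampling method that attains the optimal rates for all these $r'$.

\begin{remark}
The optimality refers to arbitrary bounded kernels. If $2r+s<1$, additional embedding conditions permit faster rates \cite{FS,ZLL}, and we do not address these. Our constants and powers of $\Lambda$ are large, so the results concern the order of the cost and not practical running times.
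\end{remark}

\section{Proofs}

\subsection{Tools from regularization}

Let $h_\lambda=(T+\lambda)^{-1}J_K^*f_\rho$. Spectral calculus and Assumption~\ref{a3} give, for $0<\lambda\le1$,
\begin{equation}\label{approx}
\|f_\rho-J_Kh_\lambda\|_\rho^2+\lambda\|h_\lambda\|^2\le\sup_{0<t\le1}\frac{\lambda\varphi^2(t)}{t+\lambda}\le\varphi^2(\lambda).
\end{equation}
For positive definite $M$ we have $M^{1/2}\Rich_p(M,P)M^{1/2}=I-(I-M^{1/2}PM^{1/2})^p$. Hence
\begin{equation}\label{rich}
\theta M^{-1}\preceq P\preceq M^{-1}\quad\Longrightarrow\quad(1-e^{-\theta p})M^{-1}\preceq\Rich_p(M,P)\preceq M^{-1}.
\end{equation}

Write $\|f\|_\lambda^2=\|J_Kf\|_\rho^2+\lambda\|f\|^2$. We call a nonnegative operator $T'$ \emph{$\lambda$-accurate} if
\[
\tfrac12(T+\lambda)\preceq T'+\lambda\preceq\tfrac32(T+\lambda).
\]
It is then accurate for all larger parameters as well. Suppose that $Z^*Z$ is $\lambda$-accurate, and for $h\in\HK$ let $a_h=(ZZ^*+\lambda)^{-1}Zh$. Then $h-Z^*a_h=\lambda(Z^*Z+\lambda)^{-1}h$, and so
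\begin{equation}\label{proj}
\|h-Z^*a_h\|_\lambda^2\le2\lambda\|h\|^2,\qquad\lambda^2|a_h|^2\le\lambda\|h\|^2 .
\end{equation}

\subsection{Probabilistic bounds}

We use Bernstein's inequality with intrinsic dimension \cite[Thm.~7.7.1]{Tropp}. If $X_i$ are independent, centered and self-adjoint, with $\|X_i\|\le\epsilon$ and $\sum\E X_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+\epsilon/3$
\[
\mathbf P\Bigl(\Bigl\|\sum X_i\Bigr\|>t\Bigr)\le\frac{8\tr V}{\|V\|}\exp\Bigl(-\frac{t^2/2}{\|V\|+\epsilon t/3}\Bigr).
\]
The bound passes from matrices to Hilbert--Schmidt operators by finite-dimensional approximation.

Now let $Y_i\succeq0$ be independent, with $\|Y_i\|\le\epsilon\le1$, $\|\sum\E Y_i\|\le2$ and $\tr\sum\E Y_i\le3n$. Take for $V$ the operator $\epsilon\sum\E Y_i$ with one top eigenvalue raised to $2\epsilon$. This gives
\begin{equation}\label{bern}
\mathbf P\Bigl(\Bigl\|\sum(Y_i-\E Y_i)\Bigr\|>t\Bigr)\le20n\,e^{-t^2/(5\epsilon)},\qquad0<t\le1.
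\end{equation}
For $t<\sqrt{2\epsilon}+\epsilon/3$ the right side exceeds $1$, so no lower restriction on $t$ is needed.

We also use two scalar facts. By Chernoff's bound, a sum of independent indicators with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/3}$. By Hoeffding's bound, among $m$ independent events of probability at least $3/4$, more than half occur with probability at least $1-e^{-m/8}$.

An event is \emph{negligible} if its probability is at most $n^ce^{-\Lambda^2/c}$. We shall exclude at most $n^c$ such events. By \eqref{size} their total probability is at most $\delta/4$.

Put $\bar\N_j=1+\N(\mu_j)$, and note that $\bar\N_{j-1}\le\bar\N_j\le q\bar\N_{j-1}$. In the analysis we regard the whole tree, all fits and all tests as defined, whether or not they are computed.

\begin{lemma}\label{l1}
Outside a negligible event, the following holds for all $j\le\jm$. Every node of height $j$ holds at most $m_j=20q\Lambda^4\bar\N_j$ points, the operator $T_j$ is $\mu_j$-accurate, and
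\begin{equation}\label{A}
\tfrac13(T+\mu_j)^{-1}\preceq A_j\preceq2(T+\mu_j)^{-1},\qquad\tfrac13\bar\N_j\le\hat\N_j\le11q\bar\N_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q_j=(T+\mu_j)^{-1/2}$. For a node of height $j$ and $0\le i\le j$, let $M_i$ be the mean of $T_S$ over its descendants of height $i$, and let $M_{-1}=T$. By induction on $i$ we prove the assertions at height $i$, together with
\begin{equation}\label{ind}
\|Q_j(M_i-M_{i-1})Q_j\|\le\frac1{2\Lambda},\qquad|\tr Q_j(M_i-M_{i-1})Q_j|\le\frac{\bar\N_j}{2\Lambda}
\end{equation}
for all nodes of all heights $j\ge i$. Since $\jm+1\le\Lambda$, summing these bounds shows that $M_i$ is $\mu_j$-accurate, and that
\begin{equation}\label{ind2}
\|Q_jM_iQ_j\|\le\tfrac32,\qquad|\tr Q_jM_iQ_j-\N(\mu_j)|\le\tfrac12\bar\N_j .
\end{equation}

For $i=0$, the operator $Q_jM_0Q_j$ has mean $Q_jTQ_j$. It is a sum of independent rank one terms of norm at most $(\Lambda^4q^j\mu_j)^{-1}=\Lambda^{-4}$. We apply \eqref{bern} to these terms, and also to their traces divided by $\bar\N_j$. This gives \eqref{ind} outside a negligible event. The other assertions at height $0$ follow from $\tr T\le1$.

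Let $i\ge1$, and condition on all lower heights. By \eqref{A} at height $i-1$,
\[
Q_i^2\preceq3qA_{i-1}\preceq6qQ_i^2 .
\]
At a node of height $i$ the merged family has the operator $M_{i-1}$. Thus \eqref{ind2} yields
\[
\|\mathbb H\|\le9q,\qquad\tfrac12\bar\N_i-1\le\tr\mathbb H\le9q\bar\N_i,\qquad\mathbb H_{aa}\ge\omega_a\|Q_iK_{x_a}\|^2 .
\]
The difference $\xi_a(\mathbb H\xi)_a-\mathbb H_{aa}=\sum_{b\ne a}\mathbb H_{ab}\xi_a\xi_b$ is a Rademacher sum whose squared coefficients add up to at most $81q^2$. By Hoeffding's inequality, $|\eta_a-\mathbb H_{aa}|\le\Lambda^{-5}$ for all $a$, outside a negligible event.

The merged family has at most $qm_{i-1}$ points, so $|\sum_a\eta_a-\tr\mathbb H|\le20q^2\bar\N_i/\Lambda$. For large $\Lambda$ this gives the bounds on $\hat\N_i$, and also $\sum_ap_a\le m_i/2$. The size bound follows from Chernoff's inequality.

Now condition on the $\eta_a$ as well. At a node of height $j\ge i$, the operator $Q_jM_iQ_j$ is a sum of independent terms of rank at most one, with total mean $Q_jM_{i-1}Q_j$. The terms with $p_a=1$ are deterministic. For the others $p_a\ge\Lambda^4\mathbb H_{aa}$, and their norm is at most
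\[
q^{i-j}\frac{\omega_a}{p_a}\|Q_jK_{x_a}\|^2\le\frac{\omega_a}{p_a}\|Q_iK_{x_a}\|^2\le\Lambda^{-4}.
\]
Hence \eqref{bern} gives \eqref{ind} as before. In particular $T_i$ is $\mu_i$-accurate.

Finally, for $M=T_i+\mu_i$ we have $(18q)^{-1}M^{-1}\preceq A_{i-1}/3\preceq M^{-1}$. By \eqref{rich}, $\frac12M^{-1}\preceq A_i\preceq M^{-1}$, which implies \eqref{A}.
\end{proof}

From now on we condition on a tree with these properties. Then $s_l\le s$, because $11q(1+c_\N)\le\Lambda$. Moreover $\mu_l^{-s_l}\le\max\{q\mu_{l-1}^{-s_{l-1}},\hat\N_l\}$ by the definition of $s_l$. Together with \eqref{A} and \eqref{size} this gives
\begin{equation}\label{D}
\begin{gathered}
D_{l-1}\le D_l\le cD_{l-1},\qquad\tfrac13\bar\N_l\le D_l\le3\Lambda^2\mu_l^{-s_l},\\
D_l\le C(\Lambda^2+\mu_l^{-s})\le n/\Lambda .
\end{gathered}
\end{equation}

\begin{lemma}\label{l2}
Each of the following tasks costs $\tO(\mu_l^{-1-s/2}+\mu_l^{-2s_l})$: processing the leftmost subtree of height $l$; applying $A_l$ to a combination of $\tO(D_l)$ kernel sections; applying $R_l$ to a vector.
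\end{lemma}

\begin{proof}
Let $U_i=S_0\cup\dots\cup S_i$. By induction, $A_ih$ is a fixed multiple of $h$ plus a combination of kernel sections at $U_i$, whose coefficients depend only on the values of $h$ on $U_i$. Let $\Gamma_i$ be the cost of computing the coefficients from these values. One Richardson step applies $A_{i-1}$ once and evaluates a bounded number of such combinations on $U_i$. Hence
\[
\Gamma_i\le18q\bigl(\Gamma_{i-1}+c|U_i|^2\bigr).
\]
For $i\le l$ we have $m_i+|U_i|\le c\Lambda^6q^{s_li}$. With $\varkappa=\max\{18q,q^{2s_l}\}$, the recursion gives $\Gamma_i\le c\Lambda^{13}\varkappa^i$.

A node of height $i$ costs at most $c\Lambda^{12}(\Gamma_{i-1}+(m_i+|U_i|)^2)=\tO(\varkappa^i)$. The subtree has $q^{l-i}$ such nodes, so its total cost is $\tO(\varkappa^l)$. The other two tasks need at most $\Lambda^2$ applications of $A_l$ and $\tO(D_l^2)$ further operations. It remains to note that $18\le q^{s/2}$.
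\end{proof}

\subsection{Proof of Theorem~\ref{t1}}

Let $G_j=Z_jZ_j^*$, so that $\|G_j+\mu_j\|\le3$. Woodbury's identity and \eqref{rich} with $\theta=1/18$ give
\[
\|R_j-(G_j+\mu_j)^{-1}\|\le\mu_j^{-1}e^{-\Lambda^2/18}\le1/6 .
\]
Thus $\|R_j(G_j+\mu_j)-I\|\le1/2$, and therefore
\begin{gather}
\tfrac14(G_j+\mu_j)^{-2}\preceq R_j^2\preceq\tfrac94(G_j+\mu_j)^{-2},\label{R}\\
\tfrac14T_j(T_j+\mu_j)^{-2}\preceq B_j\preceq\tfrac92(T+\mu_j)^{-1}.\label{B}
\end{gather}
We prove the error bound in a form that is uniform over the levels.

\begin{lemma}\label{l3}
Fix $h\in\HK$ and $k\le\jm$. With probability at least $1-\delta/4$ over the second part of $z$, we have for all $j\le k$ that $\|f_j\|_{\mu_j}\le c$ and
\begin{equation}\label{fit}
\|f_j-h\|_{\mu_j}^2\le c\Bigl(\|f_\rho-J_Kh\|_\rho^2+\mu_j\|h\|^2+\frac{\ell\N(\mu_k)}n+\frac1{n^2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
For a group $w$ put
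\[
e_1^2=\frac1{|w|}\sum_{i\in w}(f_\rho-h)(x_i)^2,\qquad e_2=\Bigl\|(T+\mu_k)^{-1/2}\frac1{|w|}\sum_{i\in w}(y_i-f_\rho(x_i))K_{x_i}\Bigr\| .
\]
Call $w$ good if $T_w$ is $\mu_k$-accurate and
\[
e_1^2\le16\|f_\rho-J_Kh\|_\rho^2,\qquad e_2^2\le\frac{16\N(\mu_k)}{|w|},\qquad\frac1{|w|}\sum_{i\in w}y_i^2\le32 .
\]
By Markov's inequality, each displayed condition fails with probability at most $1/16$. The same holds for the accuracy, by \eqref{bern} with $\epsilon=(|w|\mu_k)^{-1}\le c\Lambda^{-3}$. So more than half of the groups are good, with probability at least $1-e^{-\ell/8}\ge1-\delta/4$.

Let $w$ be good and $j\le k$. We drop the indices of $\mu_j$, $Z_j$, $G_j$ and $\mathbb M_{j,w}$. Write $M=T_w+\mu$, $\|f\|_M=\|M^{1/2}f\|$ and $f^\circ=M^{-1}b_w$. For any numbers $t_i$, the Cauchy--Schwarz inequality gives
\[
\Bigl\|M^{-1/2}\frac1{|w|}\sum_{i\in w}t_iK_{x_i}\Bigr\|^2\le\frac1{|w|}\sum_{i\in w}t_i^2 .
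\]
Since $f^\circ-h=M^{-1}(b_w-T_wh-\mu h)$, it follows that
\[
\|f^\circ\|_M^2\le32,\qquad\|f^\circ-h\|_M\le e_1+\sqrt2e_2+\sqrt\mu\|h\| .
\]
The vector $a=\mathbb M^{-1}Zb_w$ minimizes $\|Z^*a-f^\circ\|_M^2+\mu^2|a|^2$. Comparing it with $a_h$ from \eqref{proj}, we obtain
\[
\|Z^*a-f^\circ\|_M\le\|h-f^\circ\|_M+c\sqrt\mu\|h\| .
\]
Also $|\mathbb M^{1/2}a|^2=\langle Z^*a,Mf^\circ\rangle\le|\mathbb M^{1/2}a|\,\|f^\circ\|_M$, so that $\|Z^*a\|_M\le|\mathbb M^{1/2}a|\le\sqrt{32}$.

Both $T_w$ and $T_j$ are $\mu$-accurate. Hence $\mathbb M$ lies between $\frac13$ and $3$ times $G^2+\mu G+\mu^2$, and
\[
\tfrac14(G+\mu)^2\preceq\mathbb M\preceq3(G+\mu)^2 .
\]
By \eqref{R} we get $\frac1{112}\mathbb M^{-1}\preceq R_j^2/7\preceq\mathbb M^{-1}$. Then \eqref{rich} yields
\[
\|f_{j,w}-Z^*a\|_M\le\sqrt{32}\,e^{-\Lambda^2/112}\le1/n .
\]
Thus both assertions hold for $f_{j,w}$ whenever $w$ is good.

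Suppose that more than half of the $f_{j,w}$ lie within distance $t$ of some point, in the norm used for the selection. Then the selected ball has radius at most $2t$ and contains one of them, so $f_j$ lies within $3t$ of that point. We apply this to the points $h$ and $0$. As the selection norm is equivalent to $\|\cdot\|_{\mu_j}$, the lemma follows.
\end{proof}

For Theorem~\ref{t1} take $k=j$ and $h=h_\lambda$, and use \eqref{approx} and $\varphi^2(\lambda)\ge\lambda\ge1/n$. The size of $S_j$ is given by Lemma~\ref{l1}. Once the tree is available, the fit consists of $\tO(1)$ applications of $R_j$ and $\tO(n|S_j|)$ further operations. By Lemma~\ref{l2}, the total cost is
\[
\tO(\lambda^{-1-s/2}+\lambda^{-2s}+n\lambda^{-s})=\tO(n\lambda^{-s}).
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{t2}}

For $g\in L_2(X,\rho_X)$ let
\[
\Theta(B,g)=\langle J_K^*g,BJ_K^*g\rangle .
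\]
By \eqref{A} and \eqref{B}, every test $(B,l,\tau)$ of $f_j$ has $0\preceq B\preceq5(T+\mu_l)^{-1}$. In particular $\Theta(B,g)\le5\|g\|_\rho^2$. Every such test also has $\tau\ge D_j/n$ and $\vartheta\ge1$. Indeed, $\vartheta=\sqrt{D_l}/\Lambda$ for $B=B_l$, and $\vartheta\ge n/(\Lambda D_k)$ for $B=A_k$ by \eqref{adm}.

\begin{lemma}\label{l4}
Condition on $f_j$, and let $g=f_\rho-J_Kf_j$. For each of its tests $(B,l,\tau)$, with probability at least $1-(\delta/n)^2$,
\begin{equation}\label{test}
|W-\Theta(B,g)|\le\frac12\Theta(B,g)+c\tau+\frac{c\Lambda}{n\mu_l}\|g\|_\rho^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\E[\tilde u_i\mid x_i]=g(x_i)$ and $\E[\tilde u_i^2\mid x_i]\le\vartheta+1+g(x_i)^2$. So a block mean has expectation $J_K^*g$ and covariance
\[
\Sigma\preceq\frac{c\Lambda}n\Bigl(\vartheta T+\E\,g(x)^2K_x\otimes K_x\Bigr).
\]
The Hilbert--Schmidt norm is monotone on nonnegative operators and is bounded by the trace. Therefore
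\[
\Delta:=\|B^{1/2}\Sigma B^{1/2}\|_{\rm HS}\le\frac{c\Lambda}n\Bigl(\vartheta\sqrt{\N(\mu_l)}+\frac{\|g\|_\rho^2}{\mu_l}\Bigr)\le c\tau+\frac{c\Lambda}{n\mu_l}\|g\|_\rho^2 .
\]
By independence of the blocks, $\langle b,Bb'\rangle$ has mean $\Theta=\Theta(B,g)$ and variance
\[
2\langle BJ_K^*g,\Sigma BJ_K^*g\rangle+\Delta^2\le2\Theta\Delta+\Delta^2 .
\]
By Chebyshev's inequality, with probability at least $3/4$ its deviation is at most $2\sqrt{2\Theta\Delta+\Delta^2}\le\Theta/2+6\Delta$. The median violates this bound with probability at most $e^{-2\Lambda}$.
\end{proof}

The next lemma shows that an error which can be approximated at level $l$ is visible at that level. It remains visible, in damped form, at all coarser levels.

\begin{lemma}\label{l5}
Suppose that $\|g-J_Ku\|_\rho^2+\mu_l\|u\|^2\le\|g\|_\rho^2/12$ for some $u\in\HK$. Then
\[
\Theta(B_l,g)\ge\frac{\|g\|_\rho^2}{48},\qquad\Theta(A_k,g)\ge\frac{\mu_l}{\mu_k}\,\frac{\|g\|_\rho^2}{648}\quad\text{for }k\le l .
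\]
\end{lemma}

\begin{proof}
Let $u'=T_l(T_l+\mu_l)^{-1}u$. By \eqref{proj},
\[
\|g-J_Ku'\|_\rho\le\|g-J_Ku\|_\rho+\sqrt{2\mu_l}\|u\|\le\tfrac12\|g\|_\rho .
\]
Consequently
\[
\tfrac12\|g\|_\rho^2\le\langle J_K^*g,u'\rangle\le\|T_l^{1/2}(T_l+\mu_l)^{-1}J_K^*g\|\,\|T_l^{1/2}u\| .
\]
Here $\|T_l^{1/2}u\|^2\le\frac32\|u\|_{\mu_l}^2\le\frac32(1+12^{-1/2})^2\|g\|_\rho^2\le3\|g\|_\rho^2$. The first claim now follows from \eqref{B}. The second follows from the first, because \eqref{A} and \eqref{B} give
\[
A_k\succeq\frac{\mu_l}{3\mu_k}(T+\mu_l)^{-1}\succeq\frac{2\mu_l}{27\mu_k}B_l .\qedhere
\]
\end{proof}

\emph{Two reference levels.} From $\varphi^2(t)\ge t$ and \eqref{size} we get $\lambda_\varphi\le n^{-1/(1+s)}$. Hence
\begin{equation}\label{low}
\Lambda^4\le n^{s/(1+s)}\le\lambda_\varphi^{-s}\le n\varphi^2(\lambda_\varphi).
\end{equation}
Let $j_\circ$ be the largest $j\le\jm$ with $\mu_j\ge\lambda_\varphi$, and let $\nu=\mu_{j_\circ}$. Then $\lambda_\varphi\le\nu\le3q\lambda_\varphi$, so $\varphi^2(\nu)\le3q\varphi^2(\lambda_\varphi)$. Let $j_*$ be the least $j\le\jm$ with $\varphi^2(\mu_j)\le D_j/n$, or $\jm$ if there is none. We claim that
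\begin{equation}\label{Dstar}
D_{j_\circ}+D_{j_*}\le C\lambda_\varphi^{-s}.
\end{equation}
For $D_{j_\circ}$ this follows from \eqref{D} and \eqref{low}, which also settles the case $j_*\le j_\circ$. If $j_*>j_\circ$, then $\lambda_\varphi>\mu_{\jm}>\Lambda^4/n$. Thus $\lambda_\varphi=\bar\lambda$, and
\[
D_{j_*}\le cD_{j_*-1}\le cn\varphi^2(\mu_{j_*-1})\le cn\varphi^2(\nu)\le c\lambda_\varphi^{-s}.
\]

Given the tree, $j_*$ is deterministic. We apply Lemma~\ref{l3} with $k=j_*$ twice, to $h=h_{\mu_{j_*}}$ and to $h=h_\nu$. We also apply Lemma~\ref{l4} to all tests, of which there are at most $\Lambda(\Lambda+1)\le n$. With the negligible events, the total probability of failure is at most $\delta/2+\delta/n+\delta/4\le\delta$.

\emph{The rule stops at $j_*$ at the latest.} Let $j=j_*<\jm$. By \eqref{fit} and \eqref{approx}, the error $g=f_\rho-J_Kf_j$ satisfies $\|g\|_\rho^2\le c\ell D_j/n\le c\ell\tau$ for each of its tests. Then \eqref{test} gives $W\le c\ell\tau$. We take this constant as $c_*$, and all tests are passed.

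\emph{The error.} Let the rule stop at $j\le j_*$. Put $g=f_\rho-J_Kf_j$, $u=h_\nu-f_j$ and $E=\ell\varphi^2(\lambda_\varphi)$. By \eqref{fit}, \eqref{approx}, \eqref{Dstar} and \eqref{low},
\[
\|g-J_Ku\|_\rho^2\le CE,\qquad\|u\|_{\mu_j}^2\le C\max\{1,\mu_j/\nu\}E .
\]
If $j\ge j_\circ$, this already gives $\|g\|_\rho^2\le CE$. If $j<j_\circ$, it gives
\[
\|g-J_Ku\|_\rho^2+\nu\|u\|^2\le CE .
\]
So either $\|g\|_\rho^2\le12CE$, or Lemma~\ref{l5} applies at level $j_\circ$.

In the latter case let $k$ be the level chosen at stage $j$. Consider the test $(B,l,\tau)=(B_{j_\circ},j_\circ,D_{j_\circ}/n)$ if $j_\circ\le k$, and the test $(A_k,k,\tau_k)$ otherwise. It has been run and passed, and
\[
\Theta(B,g)\ge\frac\nu{\mu_l}\,\frac{\|g\|_\rho^2}{648}.
\]
Since $n\nu\ge\Lambda^4$, the last term in \eqref{test} is at most $\Theta(B,g)/4$. Hence $\Theta(B,g)\le c\ell\tau$, and so
\[
\|g\|_\rho^2\le c\ell\,\tau\mu_l/\nu .
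\]
For the first test, $\tau\mu_l/\nu=D_{j_\circ}/n$. For the second, $\tau\mu_l/\nu\le n^{s-2}/\nu\le\nu^{-s}/n$, because $\nu\ge1/n$. In both cases \eqref{Dstar} and \eqref{low} give $\|g\|_\rho^2\le CE$, as asserted.

\emph{The cost.} Let $\mathcal B=n\lambda_\varphi^{-s}$. By \eqref{low} we have $\mathcal B\ge n^{1+s/(1+s)}\ge n^{1+s/2}$. Consider a stage $j\le j_*$ with its level $k$, where $k=j$ if $j=\jm$. We first show that
\begin{equation}\label{Dk}
D_k^2=\tO(\mathcal B).
\end{equation}
If $k=j$, then $D_k^2\le nD_j\le C\mathcal B$. Otherwise \eqref{adm} fails at level $k-1$. Write $\mu=\mu_{k-1}$ and $\sigma=s_{k-1}$. By \eqref{D} it suffices to show $\mu^{-2\sigma}\le C\mathcal B$. For $\sigma\le1/2$ this is clear from $\mu\ge1/n$. For $\sigma>1/2$ there are two possibilities.

If $n^{\sigma-2}/\mu<D_j/n$, then
\[
\mu^{-2\sigma}\le\mu^{-1}n^{2\sigma-1}\le D_jn^\sigma\le C\mathcal B .
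\]
If $n^{\sigma-2}/\mu<D_{k-1}^{-1/2}\le\mu^{\sigma/2}$, then
\[
\mu^{-2\sigma}\le n^{4\sigma(2-\sigma)/(2+\sigma)}\le n^{(1+2\sigma)/(1+\sigma)}\le\mathcal B .
\]
The last step uses $\sigma\le s$, and the middle step follows from
\[
(1+2\sigma)(2+\sigma)-4\sigma(2-\sigma)(1+\sigma)=(1+\sigma)\bigl(2\sigma-\tfrac32\bigr)^2+\tfrac14(3\sigma-1)>0 .
\]
This proves \eqref{Dk}.

By Lemma~\ref{l2}, the tree up to height $k$ and each application of $R_l$, $l\le k$, now cost $\tO(\mathcal B)$. The fit $f_j$ and its residuals need $\tO(nD_j)=\tO(\mathcal B)$ further operations.

Lemma~\ref{l3} gives $\E u_i^2\le c$. By Chernoff's bound, outside a negligible event a test has at most $c(n/\vartheta+\Lambda^2)$ nonzero $\tilde u_i$. For the test with $B_l$ this number is $\tO(n/\sqrt{D_l})$. All vectors $Z_lb$ are therefore found at cost $\tO(n\sqrt{D_l})=\tO(n^{1+s/2})$, and $\langle b,B_lb'\rangle$ is the scalar product of $R_lZ_lb$ and $R_lZ_lb'$. For the test with $A_k$ the number is $\tO(D_k)$, by \eqref{adm}. This test costs $\tO(\mathcal B)$ by Lemma~\ref{l2} and \eqref{Dk}.

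There are $\tO(1)$ stages and tests, so the total cost is $\tO(\mathcal B)$. The number of kernel sections in $\hat f$ is $\tO(D_{j_*})=\tO(\lambda_\varphi^{-s})$.\qed

\subsection{Proof of Theorem~\ref{t3} and Proposition~\ref{p1}}

Kernels with hidden blocks were used in \cite{CMS,FWY} to bound the number of entries needed for solving a given training problem. We use a signed variant, in which the outputs alone say nothing about $f_\rho$.

\emph{The problems.} Let
\[
D=\bigl\lfloor(2L)^{-s/r}n^{s/(2r+s)}\bigr\rfloor,\qquad\beta=D^{-r/s}\ge2Ln^{-r/(2r+s)} .
\]
Let $X$ consist of $2D$ points, which we identify with the vectors $\pm e_1,\dots,\pm e_D$ of $\mathbb R^D$. Put $K(x,x')=D^{1-1/s}\,x\cdot x'$.

Draw $\theta$ uniformly from $\{\pm1\}^D$. Independently for each $i$, draw a uniform index $a_i\in\{1,\dots,D\}$, a sign $\zeta_i$ with mean $\beta\theta_{a_i}$, and an independent uniform sign $y_i$. Set $x_i=y_i\zeta_ie_{a_i}$.

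Given $\theta$, the measure $\rho_X$ is uniform and $f_\rho(x)=\beta\,\theta\cdot x$. The operator $J_KJ_K^*$ equals $D^{-1/s}$ times the projection onto the $D$-dimensional space of odd functions. Hence Assumption~\ref{a3} holds with $\varphi(t)=t^r$, and $\N(\lambda)\le D(D^{-1/s}/\lambda)^s=\lambda^{-s}$. As $|y|=1$, all these problems belong to $\mathcal P(r,s)$.

We may assume that the method always makes at most $Q=c_0n^{1+s/(2r+s)}$ queries and uses at most $c_0n$ sections, by letting it return $0$ otherwise.

\emph{Few queries succeed.} Call an index $i$ \emph{hit} once a query $(i,j)$ with $j\ne i$ has returned a nonzero value. Suppose that $i$ is not yet hit and has occurred in at most $D/2$ queries. Condition on $\theta$, the outputs, the internal randomness, all $x_j$ with $j\ne i$, and the answers so far. The answers only exclude at most $D/2$ values of $a_i$, and $a_i$ is uniform on the others. So the next query hits $i$ with probability at most $2/D$.

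Each query involves two indices, so the expected number of such hits is at most $4Q/D$. At most $4Q/D$ indices occur in more than $D/2$ queries. Call $i$ \emph{exposed} if it is hit or if $\alpha_i\ne0$. The expected number $m$ of exposed indices thus satisfies
\[
m\le8Q/D+c_0n .
\]

\emph{Information.} Consider an observer who knows all $a_i$, all $y_i$ and the internal randomness. These are independent of $\theta$. The observer is told $\zeta_i$ at the moment when $i$ becomes exposed. The $a_i$ determine which answers vanish, so the observer can reproduce the run and the returned function, and always knows which sign is needed next.

Given $\theta$ and the past, each new sign has mean $\pm\beta$. Its Kullback--Leibler divergence from a fair sign is at most $\beta^2$. By the chain rule, the mutual information between $\theta$ and all that the observer learns is at most $\beta^2m$.

The returned function has the form $x\mapsto t\cdot x$, and its squared error is $|t-\beta\theta|^2/D$. If the error is at most $\beta/2$, then the sign vector of $t$ differs from $\theta$ in at most $D/4$ places. A Hamming ball of this radius has uniform measure at most $e^{-D/8}$. Fano's inequality therefore gives
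\begin{equation}\label{fano}
\mathbf P(\text{error}\le\beta/2)\le\frac{8(\beta^2m+\log2)}D .
\end{equation}
As $n\to\infty$ we have $\beta^2n/D\to(2L)^{(2r+s)/r}$ and $Q/(nD)\to c_0(2L)^{s/r}$. For small $c_0$ and large $n$, the right side of \eqref{fano} is thus at most $1/2$. The same bound then holds for some fixed $\theta$, which proves Theorem~\ref{t3}.

For Proposition~\ref{p1}, first expose all indices, so that the observer knows the whole sample. With $m=n$ and $L=1/10$, the right side of \eqref{fano} is below $1/2$ for large $n$. This covers $2r+s\ge1$.

If $2r+s<1$, take $X=\{0,1\}$, $K(x,x')=xx'$, $\rho_X(\{1\})=p=1/(4n)$ and $y=\pm p^{r-1/2}x$. Both signs give problems in $\mathcal P(r,s)$, and their regression functions are $2p^r$ apart. With probability at least $3/4$ all inputs are $0$, and then the two samples coincide. So for one of the signs the error is at least $p^r\ge n^{-r}/2$ with probability at least $3/8$.\qed

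\end{document}
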